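# Necessary and sufficient conditions for consistency of the AMDL wavelet selector in Gaussian regression, and a sharp oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximate minimum description length (AMDL) rule for selecting at most $K<N$ of $N$ orthonormal wavelet coefficients, observed in Gaussian noise of unknown variance. When the true model is a candidate of size less than $K$, we give necessary and sufficient conditions for consistency. The bound $K$ and the signal may depend arbitrarily on $N$. For arbitrary signals we prove an oracle inequality with asymptotic leading constant one, and determine exactly the sequences $K$ for which it holds. When the search is over all positions, the boundary lies at $N-K\sim\frac23\log N/\log\log N$. We also characterise asymptotic efficiency for models with at most $N/\log^2N$ coefficients, all large compared with the noise. Finally we find the limiting null distribution of the selector, which yields explicit critical values for a test of white noise.

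## 1 Introduction

### 1.1 Outline

A wavelet regression estimator requires a decision on which empirical coefficients to keep. The AMDL criterion of Saito (1994) makes this decision without knowledge of the noise level. Antoniadis, Gijbels and Grégoire (1997) proved that it finds the true model with probability tending to one, and that its risk is asymptotically that of least squares in the true model. In their theorem the signal and the maximal dimension $K$ are fixed while the sample size $N$ grows. They left open the distribution of the selector and its behaviour for infinite-dimensional signals.

The closest later work is that of Baraud, Giraud and Huet (2009). For AMDL they obtain a nonasymptotic oracle inequality with leading constant $3.42$, provided $K\le 0.06(N+2)/(3\log N-1)^2-1$. Their general risk bound allows larger $K$, with a remainder given by a sum over all models. Like Birgé and Massart (2007) for known variance, they also show that penalties below about $2\log N$ per coefficient overfit.

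Sufficient conditions for consistency of related criteria under general designs are given by Chen and Chen (2008), Kim, Kwon and Choi (2012), Luo and Chen (2013) and Zhang, Liu and Yang (2026). For example, Luo and Chen take the true dimension $k_0$ to be $o(N/\log N)$ and $K$ to be a fixed multiple of $k_0$. Homrighausen and McDonald (2016) point out that such criteria may select a saturated model, and Roos, Myllymäki and Tirri (2005) describe overfitting by another MDL rule. For known variance, minimax thresholds for recovery and for efficient estimation are found in Butucea, Ndaoud, Stepanova and Tsybakov (2018) and Ndaoud (2019).

Here we determine exactly when the consistency theorem of Antoniadis *et al.* holds, assuming that the true model is a candidate with $k_0<K$. For a search over all positions, $k_0$ can be as large as about $N/3$, and $N-K$ must exceed a quantity of order $N^{k_0/N}$. In the oracle inequality we replace the constant $3.42$ by $1+o(1)$, and the range $K=O(N/\log^2N)$ by the largest possible range. All our results are asymptotic and concern one orthonormal basis and Gaussian noise.

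Section 1.2 gives the model and Section 2 the criterion. The main results are in Section 3. Section 4 applies them to testing, and Section 5 discusses their limits. Proofs are collected in the Appendix.

### 1.2 Regression model and wavelet decomposition

Let $Y_i=f((i-1)/N)+\varepsilon_i$, $i=1,\dots,N$, with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma$ unknown. An orthogonal discrete wavelet transform of $Y/\sqrt N$ gives a vector $\boldsymbol d\sim\mathcal N(\boldsymbol\alpha,\sigma^2I/N)$. The selector is scale invariant, so we work with
$$x=\sqrt N\boldsymbol d/\sigma=\theta+z,\qquad z\sim\mathcal N(0,I_N).$$
The true model is $J_0=\{i:\theta_i\neq0\}$, of size $k_0$. The other $n=N-k_0$ positions are called *null*. A *fixed signal* is one for which $J_0$ and the non-zero $\alpha_i/\sigma$ do not depend on $N$, so that $|\theta_i|\asymp\sqrt N$ on $J_0$. Otherwise every quantity may depend on $N$. Logarithms are natural, and $\bar\Phi$ is the upper tail of the standard normal law.

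## 2 Minimum Description Length criterion

Let $1\le K\le N-1$ and $m=N-K$. We consider two classes of candidate models,
$$\mathcal F=\{J:J\subseteq\{1,\dots,K\}\},\qquad \mathcal L=\{J\subseteq\{1,\dots,N\}:|J|\le K\}.$$
The first is the class in the theorem of Antoniadis *et al.* The second is used by Saito and by Baraud *et al.* A position is *eligible* if it belongs to some candidate.

Put $S(J)=\sum_{i\notin J}x_i^2$. The selected model $\hat J$, of size $\hat k$, minimises $N\log S(J)+\lambda|J|$ over the class, where $\lambda=3c\log N$. AMDL corresponds to $c=1$. Other values arise in testing, and we allow any sequence $c$ bounded away from $0$ and $\infty$. Equivalently, $\hat J$ minimises
$$Q(J)=e^{h|J|}S(J),\qquad h=\lambda/N .$$
The minimiser is almost surely unique, and consists of the $\hat k$ eligible positions with largest $|x_i|$. Deleting or adding one position shows that
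$$x_i^2\ge hS(\hat J)\ \text{ if } i\in\hat J,\qquad x_i^2\le hS(\hat J)\ \text{ if } i\notin\hat J\text{ and }\hat J\cup\{i\}\text{ is a candidate}.\tag{2.1}$$

The estimator $\hat\theta$ keeps the $x_i$ with $i\in\hat J$ and sets the others to zero. Its risk is $R=E\|\hat\theta-\theta\|^2$, which is $N/\sigma^2$ times the risk for $\boldsymbol\alpha$. Least squares in the true model has risk $k_0$.

## 3 Consistency results for the AMDL-selector

We call the selector *consistent* if $\mathrm{pr}(\hat J=J_0)\to1$. Let $p$ be the number of eligible null positions, so $p=K-k_0$ for $\mathcal F$ and $p=n$ for $\mathcal L$. Define
$$t=\sqrt{nh},\qquad w(r)=e^{hr}-1,\qquad \mu=(6/\pi)^{1/3}\,n\,e^{-t^2/3},$$
$$G(u)=\sum_{i\in J_0}\mathrm{pr}(x_i^2\le u),\qquad H(u)=\sum_{i\in J_0}E(x_i^2;\,x_i^2\le u).$$
The following four conditions are deterministic. The infimum of an empty set is $+\infty$.

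**Condition 1:** $p\,\bar\Phi(t)\to0$.

**Condition 2:** $\sum_{i\in J_0}\bar\Phi(|\theta_i|-t)\to0$.

**Condition 3:** $\displaystyle\inf_{u:\,G(u)\ge N^{2/3}}\ \frac1{\sqrt n}\Big\{\frac{H(u)}{w(G(u))}-n\Big\}\to+\infty$.

**Condition 4:** $(m-\mu)/\sqrt\mu\to+\infty$.

The first two are the familiar conditions for exact recovery by thresholding at $t$. The other two arise because the variance is unknown. Condition 3 prevents a large group of true coefficients from being mistaken for noise. Condition 4 prevents the $m$ smallest coefficients from being mistaken for all of the noise.

**Theorem 1.** *Let $J_0$ be a candidate with $k_0<K$. Over $\mathcal F$ the selector is consistent if and only if Conditions 1–3 hold. Over $\mathcal L$ it is consistent if and only if Conditions 1–4 hold.*

The conditions can be made more explicit. For $k_0\ge1$ put
$$a_*=\{n\,w(k_0)/k_0\}^{1/2}\ \ (\ge t),\qquad a_0=\max\{a_*,\ t+\sqrt{2\log k_0}\}.$$

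**Corollary 1.** *In the setting of Theorem 1:*

*(a) For $c=1$ and the class $\mathcal L$, Condition 1 is equivalent to*
$$(1-3k_0/N)\log N+\log\log N\to+\infty ,$$
*and $\mu=(6/\pi)^{1/3}(1-k_0/N)N^{k_0/N}$.*

*(b) Assume Condition 1 and $k_0\ge1$, and fix $\delta\in(0,1)$. Conditions 2 and 3 both hold if $\min_{J_0}|\theta_i|\ge(1+\delta)a_0$. They do not both hold if $\max_{J_0}|\theta_i|\le(1-\delta)a_0$.*

We next describe the distribution of the selector. Let $\xi_1<\xi_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$, and let $V_m=(3\sum_{i\le m}\xi_i^2)^{1/3}$.

**Theorem 2.** *(a) For the class $\mathcal L$, with $k_0<K$ and under Conditions 1–3,*
$$\mathrm{pr}(\hat J=J_0)=\mathrm{pr}(V_m>\mu)+o(1),\qquad \mathrm{pr}(\hat k=K)=\mathrm{pr}(V_m\le\mu)+o(1).$$

*(b) Let $\theta=0$, $K\to\infty$ and $2p\,\bar\Phi(t)\to\gamma<\infty$. For the class $\mathcal L$ assume also Condition 4. Then $\hat k$ converges in distribution to the Poisson law with mean $\gamma$.*

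For example, take a fixed signal and run AMDL over $\mathcal L$ with $K=N-1$. It keeps $N-1$ coefficients with limiting probability $1-\exp(-\sqrt{2/\pi})\approx0.55$.

We turn to the risk, and take $c=1$ for the rest of this section. For arbitrary $\theta$ the benchmark is
$$\rho(\theta)=\min_J\Big\{e^{h|J|}\Big(\sum_{i\notin J}\theta_i^2+N-|J|\Big)\Big\}-N=\min_J EQ(J)-N,$$
with the minimum taken over candidates. This is the quantity in inequality (3.2) of Baraud *et al.*, whose bound for AMDL reads $R\le3.42\rho+O(\log N)$. If $\sum_i\min(\theta_i^2,\lambda)=o(N)$ and $\{i:\theta_i^2>\lambda\}$ is a candidate, then $\rho\le(1+o(1))\sum_i\min(\theta_i^2,\lambda)$. This is a bound of the kind introduced by Donoho and Johnstone (1994).

The effect of $K$ is measured by
$$\Lambda=\begin{cases}I\{K=N-1\}&\text{for }\mathcal F,\\ N\omega_m&\text{for }\mathcal L,\end{cases}\qquad\text{where }\ \omega_s=\frac1{2^{s/2}\,s!\,\Gamma(s/2+1)}.$$

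**Theorem 3.** *Let $c=1$. The inequality $R\le(1+o(1))\rho(\theta)+o(1)$ holds uniformly over $\theta\in\mathbb R^N$ if and only if $\Lambda\to0$. In that case, for an absolute constant $C$, all large $N$ and all $\theta$,*
$$R\le\Big(1+\frac C{\sqrt{\log N}}\Big)\rho(\theta)+C\Lambda+CN^{-1/4},\tag{3.1}$$
*and the leading constant one cannot be reduced.*

For $\mathcal F$ the requirement is that $K\le N-2$ eventually. For $\mathcal L$, Stirling's formula gives $\log\omega_m\sim-\frac32m\log m$. Hence, for any $\delta>0$, $\Lambda\to0$ if $m\ge(\frac23+\delta)\log N/\log\log N$, and $\Lambda\to\infty$ if $m\le(\frac23-\delta)\log N/\log\log N$.

The last result compares the risk with that of least squares in the true model.

**Theorem 4.** *Let $c=1$ and let $J_0$ be a non-empty candidate.*

*(a) Suppose $k_0\le N/\log^2N$ and $\min_{J_0}|\theta_i|\to\infty$. Then $R/k_0\to1$ if and only if*
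$$\Lambda+\sum_{i\in J_0}\theta_i^2\,\bar\Phi\big(|\theta_i|-\sqrt{3\log N}\big)=o(k_0).$$

*(b) Fix $\delta\in(0,1)$ and suppose $N/\log^2N\le k_0\le(1-\delta)N$. If $\min_{J_0}|\theta_i|\ge(1+\delta)a_*$ and $m\ge5N^{k_0/N}+\log^2N$, then $R/k_0\to1$. If $|\theta_i|=(1-\delta)a_*$ on $J_0$, then $\liminf R/k_0>1$, whatever the value of $m$.*

Theorems 1 and 4(a) give at once the exact range of the original result.

**Corollary 2.** *Let $c=1$, and consider a fixed signal whose support is a candidate with $1\le k_0<K$.*

*(a) Over $\mathcal F$ the selector is always consistent, and $R/k_0\to1$ if and only if $K\le N-2$ eventually.*

*(b) Over $\mathcal L$ it is consistent if and only if $N-K\to\infty$, and $R/k_0\to1$ if and only if $N\omega_{N-K}\to0$.*

## 4 Application: testing for pure white noise

Antoniadis *et al.* reject $H_0:\theta=0$ when $\hat k\ge1$, and choose $c=c_\alpha$ by simulation to obtain level $\alpha$. Theorem 2(b) provides a formula. Take the class $\mathcal L$, with $K\to\infty$ and $K\le N-\sqrt N$, and set
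$$c_\alpha=\frac1{3\log N}\Big\{\bar\Phi^{-1}\Big(\frac{-\log(1-\alpha)}{2N}\Big)\Big\}^2.\tag{4.1}$$
Then $c_\alpha\to2/3$ and $\mu=N^{1/3+o(1)}$, so Condition 4 holds. Under $H_0$ we obtain $\mathrm{pr}(\hat k\ge1)\to\alpha$. Table 1 shows that (4.1) is close to their simulated values.

*Table 1. Values of (4.1), with the simulated values of Antoniadis et al. in parentheses.*

| | $N=128$ | $N=256$ |
|---|---|---|
| $\alpha=0.1$ | 0.769 (0.771) | 0.750 (0.751) |
| $\alpha=0.05$ | 0.861 (0.857) | 0.831 (0.809) |

## 5 Discussion

Saito's constant $3$ comes from a coding argument, but it also marks a transition. For a fixed signal $\mu\asymp N^{1-c}$. Thus Condition 4 is automatic for fixed $c>1$, and requires $N-K$ to grow like a power of $N$ for fixed $c<1$. At $c=1$ it only requires $N-K\to\infty$.

Efficiency needs a wider margin, because selecting a nearly saturated model costs a loss of order $N$. In the other direction, Theorem 4(b) shows that efficiency can persist when $k_0/N$ is well above $1/3$, where consistency over $\mathcal L$ fails.

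Several limits should be noted. For $k_0>N/\log^2N$ we have located the critical amplitude for efficiency only to first order, and have no necessary and sufficient condition. The results describe this particular criterion and do not assert that it is minimax. Non-Gaussian errors and searches through a library of bases are not covered.

## 6 Appendix: Proofs

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. Inequalities are meant for large $N$, and "whp" means with probability tending to one. Put $\zeta=N^{-1/4}$ and $\ell=N/\sqrt{\log N}$.

The variable $W=S(J_0)$ is $\chi^2_n$ and is independent of $(x_i)_{i\in J_0}$. If $t\to\infty$, then $n\ge N/\lambda$, so
$$W/n=1+o_P(N^{-1/3}),\qquad \sqrt{hW}=t+o_P(\zeta).$$

The function $\bar\Phi$ is log-concave, and $|(\log\bar\Phi)'(y)|\le1+y_+$. The first fact gives
$$\tfrac12\bar\Phi(|\theta_i|-v)\le\mathrm{pr}(|x_i|\le v)\le\bar\Phi(|\theta_i|-v),\qquad v\ge1.\tag{6.1}$$
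The second gives, for any family of at most $N$ real numbers $y_i$,
$$\sum_i\bar\Phi(y_i\pm\zeta)=(1+o(1))\sum_i\bar\Phi(y_i)+o(1),\tag{6.2}$$
since the terms with $y_i>\log N$ are negligible.

**Lemma 1.** *Let $U_s$ be the sum of the $s$ smallest squares of $\nu$ independent normal variables with unit variance and arbitrary means.*

*(a) For $v>0$, $\mathrm{pr}(U_s\le v)\le\omega_s(\nu^2v)^{s/2}$. Moreover $\omega_s\le(e/s)^{3s/2}$.*

*(b) Suppose $b_s=e^3\nu^2ve^{hs}/s^3$ is at most $1/2$ at $s=s_0$ and at $s=s_1$. Then the probability that $U_s\le ve^{hs}$ for some integer $s\in[s_0,s_1]$ is at most $4\cdot2^{-s_0/2}$.*

*(c) If $\nu\to\infty$ and $r=o(\nu)$, then $\mathrm{pr}(U_{\nu-r}<0.9\nu)\le e^{-\kappa\nu}$.*

*Proof.* There are at most $\nu^s/s!$ subsets of size $s$. For each, the joint density is at most $(2\pi)^{-s/2}$, and the ball of squared radius $v$ has volume $(\pi v)^{s/2}/\Gamma(s/2+1)$. Together with $\Gamma(y+1)\ge(y/e)^y$, this proves (a).

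Since $b_s$ is convex in $s$, (b) follows by summing the bounds $b_s^{s/2}$ from (a).

For (c), there are $e^{o(\nu)}$ subsets of size $\nu-r$. Each sum of squares is stochastically at least $\chi^2_{\nu-r}$, and Chernoff's bound applies. □

### Overfitted models

Let $\tilde J$ minimise $Q$ among the candidates containing $J_0$. It satisfies (2.1) at null positions. For the class $\mathcal L$, let $J_K$ be the complement of the $m$ null positions with smallest $|z_i|$.

**Lemma 2.** *Let $J_0$ be a candidate with $k_0<K$, and suppose $t\to\infty$ and $p\bar\Phi(t)=O(1)$. Then whp one of the following holds.*

*(i) Every $i\in\tilde J\setminus J_0$ has $|z_i|>t-\zeta$. If $|\tilde J|<K$, every eligible $i\notin\tilde J$ has $|z_i|<t+\zeta$.*

*(ii) The class is $\mathcal L$, $m\le\sqrt N$ and $\tilde J=J_K$.*

*For the class $\mathcal L$ we also have $\mu\le N^{0.4}$ and, when $m\le\sqrt N$,*
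$$\mathrm{pr}\{Q(J_0)<Q(J_K)\}=\mathrm{pr}(V_m>\mu)+o(1).\tag{6.3}$$

*Proof.* The assumptions give $pe^{-t^2/2}\le Ct$. In particular,
$$n^2e^{-t^2}\le Ct^2\qquad\text{if }p>n/2.\tag{6.4}$$
For $\mathcal L$ this yields $\mu^3\le Cnt^2$, and hence $\mu\le N^{0.4}$.

Let $U_s$ refer to the $n$ null coordinates. Write $|\tilde J|=k_0+r$ and $s=n-r$. Whp $W\le2n$, and then $Q(\tilde J)\le Q(J_0)$ gives
$$U_s\le S(\tilde J)\le2ne^{-h(n-s)}.$$
Apply Lemma 1(b), with $b_s=2e^3(n/s)^3e^{-h(n-s)}$. On $[n/2,\,n-7/h]$ we have $b_s\le16e^{-4}<1/2$. Values $s<n/2$ can occur only if $p>n/2$, and then $b_{\sqrt N}\to0$ by (6.4). So whp either $r<7/h$, or else $s\le\sqrt N$ and $p>n/2$.

Suppose $r<7/h=7n/t^2$. By Lemma 1(c), whp $S(\tilde J)\ge0.9n$, so each added position has $z_i^2\ge0.9t^2$. The expected number of eligible null positions with this property is at most $pe^{-0.45t^2}\le CN^{0.1}t$. Thus whp $r\le N^{2/3}$, and $S(\tilde J)=W-O_P(N^{2/3}\log N)$. It follows that $\{hS(\tilde J)\}^{1/2}=t+o_P(\zeta)$, and (2.1) gives (i).

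Suppose instead that $s\le\sqrt N$ and $p>n/2$. For $\mathcal F$ this implies
$$z_N^2\le S(\tilde J)\le3ne^{-t^2}\le Ct^2/n\to0,$$
an event of vanishing probability. For $\mathcal L$, note that $U_{s+1}\ge(1+1/s)U_s>e^hU_s$ when $s\le\sqrt N$. The best value in this range is therefore $s=m$, which is (ii).

It remains to prove (6.3). The uniform order statistics can be represented as $\xi_i/\xi_{n+1}$, and the quantile function of $|z_1|$ is $\sqrt{\pi/2}\,v\{1+O(v^2)\}$ near zero. Hence, for $m\le\sqrt N$,
$$\frac{Q(J_K)}{Q(J_0)}=\frac{U_me^{t^2-hm}}W=\Big(\frac{V_m}\mu\Big)^3\{1+o_P(N^{-1/3})\}.$$
By passing to subsequences we may assume that $m$ is fixed or tends to infinity. For fixed $m$, (6.3) follows because $V_m$ has a continuous law. If $m\to\infty$, write
$$\sum_{i\le m}\xi_i^2=m^3/3+2\sum_{i\le m}i(\xi_i-i)+O_P(m^2).$$
The middle term is a weighted sum of independent centred exponential variables, with variance asymptotic to $8m^5/15$. Lyapunov's theorem gives
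$$(V_m-m)/\sqrt m\xrightarrow{D}\mathcal N(0,8/15).\tag{6.5}$$
A relative error $o_P(N^{-1/3})$ changes $V_m$ by $o_P(\sqrt m)$, so (6.3) holds again. □

### Underfitted models

We use two published results.

The first is the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). Let $F:\mathbb R^k\to\mathbb R^l$ be Lipschitz, let $\phi:\mathbb R^l\to\mathbb R$ be convex, and let $z,z'$ be independent standard Gaussian vectors. Then
$$E\phi\{F(z)-EF(z)\}\le E\phi\{\tfrac\pi2F'(z)z'\}.$$

The second is due to Jogdeo and Samuels (1968). If $X$ is a sum of independent Bernoulli variables, then $\mathrm{pr}(X\ge\lfloor EX\rfloor)\ge1/2$.

**Lemma 3.** *Suppose $t\to\infty$ and Condition 2 holds. Then whp $Q(J)>Q(J_0)$ for all $J\subsetneq J_0$ if and only if Condition 3 holds.*

*Proof.* Let $T_r$ be the sum of the $r$ smallest $x_i^2$ with $i\in J_0$. The event in question is
$$T_r>W\,w(r)\quad\text{for }1\le r\le k_0.\tag{6.6}$$

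*Step 1: small $r$.* By (6.1) and (6.2), whp $\min_{J_0}|x_i|>t+\zeta$. Since $w(r)\le hr(1+hr)$ when $hr\le1$, this gives (6.6) whp for all $r\le N^{2/3}$.

Let $b^2=(\log N)/3$ and $u_0=(t+b)^2$. A change of measure and the Cauchy–Schwarz inequality give $\bar\Phi(y-b)\le e^{b^2/2}\bar\Phi(y)^{1/2}$. Hence
$$G(u_0)\le N^{1/6}\Big\{N\sum_{J_0}\bar\Phi(|\theta_i|-t)\Big\}^{1/2}=o(N^{2/3}).$$
Therefore, uniformly over $r\ge N^{2/3}$ and over $u$ with $G(u)\ge N^{2/3}$,
$$T_r\ge(1-o_P(1))\,ru_0,\qquad H(u)\ge(1-o(1))\,G(u)u_0.$$
Since $t^2\le\lambda\le C\log N$, there is a fixed $\eta\in(0,1)$ with $u_0\ge(1+3\eta)t^2$. Put $r_0=\eta/h$. For $r\le r_0$ we have $nw(r)\le(1+\eta)rt^2$. So (6.6) holds whp for all $r\le r_0$. In the same way, the infimum in Condition 3 restricted to $G(u)\le r_0$ tends to infinity. Only $r>r_0$ and $G(u)>r_0$ remain to be considered, and there $w\ge\eta$.

*Step 2: a maximal inequality.* Define
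$$D(u)=\sum_{i\in J_0}\{\min(x_i^2,u)-E\min(x_i^2,u)\},$$
$$\Psi_r(u)=\int_0^u\{r-G(v)\}\,dv=H(u)+\{r-G(u)\}u.$$
The usual variational formula for a sum of order statistics reads
$$T_r=\max_{u\ge0}\Big\{\sum_{J_0}\min(x_i^2,u)-(k_0-r)u\Big\}=\max_{u\ge0}\{\Psi_r(u)+D(u)\}.\tag{6.7}$$
The maximum is attained at the $r$th smallest $x_i^2$.

The derivative of $D(v)$ with respect to $z$, in the direction $z'$, is $2\sum_{J_0}x_iz_i'I\{x_i^2\le v\}$. Given $x$, this is a martingale in $v$. Apply the Maurey–Pisier inequality on a finite grid of values $v\le u$, with $\phi$ the squared maximum norm, and then Doob's $L^2$ inequality. Refining the grid gives
$$E\sup_{v\le u}D(v)^2\le4\pi^2H(u).\tag{6.8}$$

*Step 3: sufficiency.* Under Condition 3 choose $g\to\infty$, with $g\le\sqrt n$, such that $H(u)\ge(n+2g\sqrt n)\,w(G(u))$ whenever $G(u)>r_0$.

Let $r_0<r\le k_0$. On the interval $\{u:G(u)\le r\}$, the function $\Psi_r$ is continuous, starts at zero, and has supremum at least $(n+2g\sqrt n)w(r)$. So this interval contains a point $u_r$ with
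$$\Psi_r(u_r)=(n+g\sqrt n)\,w(r),\qquad H(u_r)\le\Psi_r(u_r)\le2n\,w(r).$$
Group the values of $r$ into the blocks $2^j\eta\le w(r)<2^{j+1}\eta$, $j\ge0$. Applying (6.8) at the largest $u_r$ of each block, we get
$$E\max_{r>r_0}\frac{D(u_r)^2}{w(r)^2}\le\sum_{j\ge0}\frac{8\pi^2n\,2^{j+1}\eta}{(2^j\eta)^2}\le Cn.$$
By (6.7), $\min_{r>r_0}T_r/w(r)\ge n+g\sqrt n-O_P(\sqrt n)$. This exceeds $W$ whp.

*Step 4: necessity.* If Condition 3 fails, then along a subsequence there are levels $u$ with $G(u)>r_0$ and $H(u)\le(n+C\sqrt n)\,w(G(u))$. Put $r=\lfloor G(u)\rfloor$. Then $w(r)\ge\eta/2$ and $w(G(u))/w(r)=1+O(h)$. Since $nh=o(\sqrt n)$, we get $H(u)\le(n+C\sqrt n)\,w(r)$.

By the Jogdeo–Samuels theorem, with probability at least $1/2$ the $r$th smallest $x_i^2$ is at most $u$. By (6.8), with probability at least $3/4$ we have $\sup_{v\le u}|D(v)|\le4\pi\sqrt{H(u)}$. Also, for $v\le u$,
$$\Psi_r(v)\le\int_0^u\{G(u)-G(y)\}\,dy=H(u).$$
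So (6.7) shows that, with probability at least $1/4$,
$$T_r\le H(u)+4\pi\sqrt{H(u)}\le(n+C\sqrt n)\,w(r).$$
Independently, $W>n+C\sqrt n$ with probability bounded away from zero. Hence (6.6) does not hold whp. □

### Proof of Theorems 1 and 2

Assume consistency, and take an eligible null position $i$. If $\hat J=J_0$, then (2.1) gives $z_i^2\le hW$, and so $z_i^2\le2h(W-z_i^2)$. With probability at least $1/2$ we have $W-z_i^2\le2n$, independently of $z_i$. Thus $\mathrm{pr}(\hat J\ne J_0)\ge\bar\Phi(2t)$, which forces $t\to\infty$.

By (2.1), whp all eligible null coordinates are now at most $t+\zeta$ in modulus, and all true ones are at least $t-\zeta$. Independence, (6.1) and (6.2) give Conditions 1 and 2. Lemma 3 then gives Condition 3.

Conversely, assume Conditions 1–3. Since $p\ge1$, we have $t\to\infty$. Whp all eligible null coordinates are below $t-\zeta$ in modulus, and all true ones are above $t+\zeta$. Then $\hat J$ either contains $J_0$ or is contained in it, and Lemma 3 gives $\hat J=\tilde J$ whp. In case (i) of Lemma 2 we have $\tilde J=J_0$. This proves Theorem 1 for $\mathcal F$.

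For $\mathcal L$ with $m\le\sqrt N$, whp $\hat J$ is the better of $J_0$ and $J_K$, so (6.3) applies. For $m>\sqrt N$, whp $\hat J=J_0$, and $\mathrm{pr}(V_m>\mu)\to1$ because $\mu\le N^{0.4}$. This proves Theorem 2(a).

To finish Theorem 1 we show that $\mathrm{pr}(V_m>\mu)\to1$ is equivalent to Condition 4. We may assume that $m$ and $\mu$ have limits in $[0,\infty]$. If $\mu\to0$, both statements hold. If $\mu$ has a non-zero limit and $m$ is bounded, both fail, since $V_m$ has support $[0,\infty)$. If $m\to\infty$, both are equivalent to $(m-\mu)/\sqrt m\to\infty$, by (6.5).

For Theorem 2(b), note that $\hat J=\tilde J$ and $t=\sqrt\lambda\to\infty$. Case (ii) of Lemma 2 has vanishing probability, by (6.3) and Condition 4. In case (i), $\hat k$ is at most the number of eligible $|z_i|>t-\zeta$. This number is $O_P(1)$, and hence is less than $K$ whp. By (6.2), whp no eligible $|z_i|$ lies in $[t-\zeta,t+\zeta]$. So whp $\hat k$ equals the number of eligible $|z_i|>t$, which is binomial with parameters $p$ and $2\bar\Phi(t)$. The Poisson limit follows. □

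### Proof of Corollary 1

(a) Here $t^2=3(1-k_0/N)\log N$, which gives the formula for $\mu$. If $n\ge N/2$, then $n\bar\Phi(t)\asymp Ne^{-t^2/2}/\sqrt{\log N}$, and the equivalence follows by taking logarithms. Along a subsequence with $n<N/2$ both statements fail. Indeed, Condition 1 would force $t\to\infty$ and hence $n\ge N/\lambda$, while $t^2\le1.5\log N$.

(b) In the first case the sum in Condition 2 is at most $e^{-\delta^2t^2/2}\to0$. Put $v=(1+\delta/2)a_0$. Then
$$G(v^2)\le k_0\bar\Phi(\delta a_0/2)\le N^{1-\delta^2/4}=o(r_0),$$
with $r_0$ as in Lemma 3. When $G(u)>r_0$, convexity of $w$ gives
$$H(u)\ge\{G(u)-G(v^2)\}v^2\ge(1+\delta/2)\,a_*^2\,G(u)\ge(1+\delta/2)\,n\,w(G(u)).$$
Together with Step 1 of Lemma 3, this proves Condition 3.

In the second case, consider first those $N$ for which $k_0>N^{2/3}$ and $a_0=a_*$. Letting $u\to\infty$, we have $H(u)\to\sum_{J_0}(\theta_i^2+1)<nw(k_0)$, so the infimum in Condition 3 is negative. For the remaining $N$ we have $a_0\sim t+\sqrt{2\log k_0}$. The sum in Condition 2 is then at least $k_0\bar\Phi\{(1-\delta/2)\sqrt{2\log k_0}\}$, which is bounded away from zero. □

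### The cost of saturation

From now on $c=1$. Write
$$J^-=J_0\setminus\hat J,\qquad J^+=\hat J\setminus J_0,\qquad Z=\sum_{i\in J^+}z_i^2,\qquad B=\{S(\hat J)<0.9N\}.$$
Outside $B$, every selected coordinate has $x_i^2\ge0.9\lambda=2.7\log N$, by (2.1).

Let $J_1$ attain the minimum defining $\rho$. Put $k_1=|J_1|$ and $y=1+\rho/N$, so that $EQ(J_1)=yN$. By concavity, $\log(1-k/N)\ge-k\log N/(N-1)$ for $0\le k\le N-1$. Hence $e^{hk}(N-k)\ge Ne^{k\log N/N}$, and
$$\rho\ge\sum_{i\notin J_1}\theta_i^2+k_1\log N,\qquad k_1\le\frac{N\log y}{\log N}.\tag{6.9}$$

**Lemma 4.** *Uniformly in $\theta$:*

*(a) if $\rho\le4N/\log N$, then $N\,\mathrm{pr}(B)\le C\Lambda+CN^{-1/2}$;*

*(b) if $\rho\le N\log N$ and $\Lambda\to0$, then $\mathrm{pr}(B)\le C/\log^2N$.*

*Proof.* By (6.9), $ES(J_1)\ge N-k_1\ge N/2$. Since $S(J_1)^{1/2}$ is a 1-Lipschitz function of $z$, Gaussian concentration gives
$$\mathrm{pr}\{Q(J_1)>(1+\zeta)yN\}=O(N^{-10}).\tag{6.10}$$
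Let $U_s$ refer to all $N$ coordinates, and put $s=N-\hat k\ge m$. Outside the event in (6.10), since $e^{hN}=N^3$,
$$U_s\le S(\hat J)\le(1+\zeta)\,yN^{-2}e^{hs}.$$
The corresponding $b_s=e^3(1+\zeta)ye^{hs}/s^3$ tends to zero at $s=\log^2N$ and at $s=N-\ell$. By Lemma 1(b), the values of $s$ between these have total probability $O(N^{-10})$. By Lemma 1(c), so does the event $B\cap\{s>N-\ell\}$. Lemma 1(a) now gives
$$\mathrm{pr}(B)\le2\sum_{m\le s\le\log^2N}\omega_sy^{s/2}+O(N^{-10}).\tag{6.11}$$

Consider the class $\mathcal L$. In case (a), $y\le2$ and successive terms have ratio at most $1/2$, so the sum is at most $2\omega_my^{m/2}$. This is at most $2e^2\omega_m$ if $m\le\log N$, and is $O(N^{-10})$ otherwise. In case (b), $\Lambda\to0$ forces $m\ge\sqrt{\log N}$. Each term is then at most $(e^3y/m^3)^{s/2}\le2^{-s}$, which suffices.

For the class $\mathcal F$, the complement of $\hat J$ contains the last $m$ positions. The number of subsets in the proof of Lemma 1(a) is then at most $N^{s-m}/(s-m)!$. So each term of (6.11) may be multiplied by $(s/N)^m$. Since $\omega_sy^{s/2}\le\exp(1.5y^{1/3})=N^{o(1)}$, we get $\mathrm{pr}(B)\le N^{-2+o(1)}$ when $m\ge2$. When $m=1$ and $y\le2$, we get $\mathrm{pr}(B)\le C/N$. □

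**Lemma 5.** *If $J_0$ is a candidate with $k_0\le N/\log^2N$, then*
$$\kappa\Lambda-o(1)\le EZ\le C\Lambda+o(1).$$

*Proof.* Here $\rho\le Nw(k_0)\le4N/\log N$. The upper bound follows from Lemma 4(a) and
$$EZ\le NE(z_1^2;\,z_1^2\ge0.9\lambda)+2N\,\mathrm{pr}(B)+E(W;\,W>2N).$$

For the lower bound we may suppose that $m\le\log N$ for $\mathcal L$ and $m=1$ for $\mathcal F$, because otherwise $\Lambda=o(1)$. Put $\beta=1-1/\log N$. Let $I$ be a set of $m$ null positions whose complement is a candidate. Define $A_I$ as the event that:

- $\sum_{i\in I}z_i^2\le\beta N^{-2}$;
- every other null coordinate satisfies $N^{-2}<z_j^2\le0.9\lambda$, and the sum of these $z_j^2$ exceeds $\beta N$.

The events $A_I$ are disjoint. The two requirements are independent, and the probability of the second tends to $\exp(-\sqrt{2/\pi})$. Since $\beta^{m/2}\ge\kappa$,
$$\mathrm{pr}(A_I)\ge\kappa N^{-m}2^{-m/2}/\Gamma(m/2+1).$$
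For $\mathcal L$ there are $\binom nm\ge\kappa N^m/m!$ sets $I$. For $\mathcal F$ there is the single set $\{N\}$. In both cases $\mathrm{pr}(\bigcup_IA_I)\ge\kappa\Lambda/N$.

On $A_I$ we have $Q(\hat J)\le Q(I^c)\le\beta N<W$. Also $Z\le0.9\lambda\hat k$, so
$$Q(\hat J)\ge\Big(1+\frac Z{0.9N}\Big)(W-Z).$$
The right side would be at least $W$ if $W-Z\ge0.9N$. Hence $Z>W-0.9N\ge N/20$ on $A_I$, and the lower bound follows. □

### Proof of Theorem 3

At $\theta=0$ we have $\rho=0$ and $R=EZ$. By Lemma 5, the condition $\Lambda\to0$ is necessary. Assume now that it holds.

We always have $\|\hat\theta-\theta\|\le\|z\|+S(\hat J)^{1/2}\le\|z\|+Q(J_1)^{1/2}$. Thus $R\le(\sqrt N+\sqrt{N+\rho})^2$, which proves (3.1) when $\rho>N\log N$.

Let $\rho\le N\log N$. Expanding $S(\hat J)=\|z-(\hat\theta-\theta)\|^2$ and using $S(\hat J)\le Q(J_1)$, we get
$$R\le\rho+2E\sum_{\hat J}z_ix_i=\rho+2k_1-2E\sum_{J_1\setminus\hat J}z_ix_i+2E\sum_{\hat J\setminus J_1}z_ix_i.\tag{6.12}$$
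We have $-z_ix_i\le|z_i\theta_i|$ and $\sum_{i\notin\hat J}\theta_i^2\le\|\hat\theta-\theta\|^2$. By the Cauchy–Schwarz inequality and (6.9), the third term is at most
$$2\sqrt{k_1R}\le(R+\rho)/\sqrt{\log N}.$$

Outside $B$, the last sum in (6.12) is at most $\sum_{i\notin J_1}|z_ix_i|I\{|x_i|\ge\tau\}$, where $\tau^2=2.7\log N$. If $|\theta_i|\ge\tau/100$, the $i$th term has mean at most $1+|\theta_i|\le C\theta_i^2/\sqrt{\log N}$. Otherwise its mean is at most $2E(z_i^2;\,|z_i|\ge0.99\tau)\le CN^{-5/4}$. By (6.9), the total is at most $C\rho/\sqrt{\log N}+CN^{-1/4}$.

On $B$, bound the last sum by $\|z\|^2+Q(J_1)$. This variable has second moment $O(N^2y^2)$. By (6.10) and a chi-squared tail bound, it exceeds $4Ny$ with probability $O(N^{-10})$. Its expectation on $B$ is therefore at most $4Ny\,\mathrm{pr}(B)+C/N$. Altogether,
$$\Big(1-\frac1{\sqrt{\log N}}\Big)R\le\Big(1+\frac C{\sqrt{\log N}}\Big)\rho+8Ny\,\mathrm{pr}(B)+CN^{-1/4}.$$
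If $\rho\le4N/\log N$, Lemma 4(a) gives (3.1). Otherwise $Ny\le\rho\log N$, and Lemma 4(b) gives (3.1).

Finally take $\theta=(1,0,\dots,0)$. Then $\rho\le1$, while
$$R\ge\mathrm{pr}(1\notin\hat J)\ge1-\mathrm{pr}(B)-\mathrm{pr}(|x_1|\ge\tau)\to1.$$
So the leading constant is optimal. □

### Proof of Theorem 4

In all cases $a=\min_{J_0}|\theta_i|\to\infty$. Put $M=E\sum_{J^-}\theta_i^2$. Then
$$R=k_0+M+EZ-E\sum_{J^-}z_i^2.$$
Splitting according to whether $z_i^2\le a$, the last expectation is at most $M/a+o(k_0)$. Thus $\liminf R/k_0\ge1$ and, along any subsequence,
$$R/k_0\to1\quad\Longleftrightarrow\quad M+EZ=o(k_0).\tag{6.13}$$

*Part (a).* By Lemma 5, $EZ=o(k_0)$ if and only if $\Lambda=o(k_0)$. Assume this. Lemma 4(a) then gives $\mathrm{pr}(B)=o(1/\log N)$.

Let $A$ be the event that $B$ fails, all null $z_j^2$ are below $0.9\lambda$, and $|W/n-1|\le\zeta$. Then $\mathrm{pr}(A^c)=o(1/\log N)$. On $A$ we have $\hat J\subseteq J_0$ and $W\le S(\hat J)\le e^{hk_0}W$, so $|hS(\hat J)-\lambda|\le10$. By (2.1), on $A$,
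$$\{i\in J_0:x_i^2<\lambda-10\}\subseteq J^-\subseteq\{i\in J_0:x_i^2\le\lambda+10\}.$$
For $\theta_i^2\le100\lambda$, (6.1) and the bound on $(\log\bar\Phi)'$ now give, uniformly in $i$,
$$\kappa\,\theta_i^2\bar\Phi(|\theta_i|-\sqrt\lambda)-o(1)\le\theta_i^2\,\mathrm{pr}(i\in J^-)\le C\theta_i^2\bar\Phi(|\theta_i|-\sqrt\lambda)+o(1).\tag{6.14}$$

For $\theta_i^2>100\lambda$, all three expressions in (6.14) are uniformly $o(1)$. Only the middle one needs an argument. Let $i\in J^-$. If $\hat J\cup\{i\}$ is a candidate, then $x_i^2\le hQ(J_0)\le2hW$. If it is not, then $\hat k=K\ge k_0$, so $\hat J$ contains a null position $j$ with $z_j^2\ge x_i^2$. In both cases
$$\theta_i^2\le\Xi:=4hW+4\max_jz_j^2.$$
Gaussian tail bounds give $E(\Xi;\,\Xi>100\lambda)\to0$, as required. Summing (6.14) over $J_0$ and using (6.13) proves (a).

*Part (b), first assertion.* Here $t^2\ge3\delta\log N$. Let $\mathcal E=\{i:|z_i|>\delta t/2\}$. For some fixed $\eta>0$, the following all hold with probability $1-O(N^{-10})$.

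1. $W\le(1+\delta/2)n$ and $|\mathcal E|\le\sum_{\mathcal E}z_i^2\le N^{1-2\eta}$. This follows from Chernoff bounds for $W$, for the binomial variable $|\mathcal E|$, and for $\max_iz_i^2$.
2. Removing any $2\ell$ or fewer null coordinates leaves a null sum of squares of at least $0.9n$. This is Lemma 1(c).
3. $\hat k\le k_0+\ell$. To see this, put $s=N-\hat k\ge m$ and note that $S(\hat J)\le2ne^{-h(n-s)}$. Apply Lemma 1(b) to all $N$ coordinates. We have $b_s\le2e^3N^{3k_0/N}e^{hs}/s^3$, which is below $1/2$ at $s=5N^{k_0/N}+\log^2N$ and at $s=n-\ell$.

Work on this event. Outside $\mathcal E$, null coordinates have $x_i^2\le t^2/4$ and true ones have $x_i^2\ge(1+\delta)a_*^2$.

Suppose $J^+\not\subseteq\mathcal E$. Since $\hat J$ consists of the largest eligible coordinates, $J^-\subseteq\mathcal E$, and so $|J^+|=\hat k-k_0+|J^-|\le2\ell$. Then $S(\hat J)\ge0.9n$, and every selected coordinate has $x_i^2\ge0.9t^2$. This is a contradiction. Hence $J^+\subseteq\mathcal E$ and $Z\le N^{1-2\eta}$.

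Put $X=\sum_{J^-}x_i^2=S(\hat J)-W+Z$. From $Q(\hat J)\le Q(J_0)$ and convexity of $w$,
$$(1+\delta)a_*^2\,(|J^-|-|\mathcal E|)\le X\le W\,w(|J^-|)+Z\le(1+\delta/2)a_*^2\,|J^-|+Z.$$
The outer terms give $|J^-|\le CN^{1-2\eta}$. The middle inequality then gives $X\le N^{1-\eta}$.

On the exceptional event use $X+Z\le2N^3W$ and the Cauchy–Schwarz inequality. We obtain $E(X+Z)=O(N^{1-\eta})=o(k_0)$. Now $X+Z$ is the squared distance between $\hat\theta$ and least squares in the true model. Minkowski's inequality therefore yields $R/k_0\to1$.

*Part (b), second assertion.* Suppose $R/k_0\to1$ along a subsequence. By (6.13), $a^2|J^-|+Z=o_P(k_0)$. Since $a^2\ge\kappa\lambda$, we have $h|J^-|=o_P(k_0/N)$. Also $W=n+o_P(k_0)$. Therefore
$$Q(\hat J)\ge e^{h(k_0-|J^-|)}(W-Z)=e^{hk_0}\{n-o_P(k_0)\}=n+\{1-o_P(1)\}\,n\,w(k_0).$$
The last step uses $k_0=nw(k_0)/a_*^2$ and $k_0\le n/\delta$. On the other hand,
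$$Q(\emptyset)=W+\sum_{J_0}x_i^2=n+\{(1-\delta)^2+o_P(1)\}\,n\,w(k_0).$$
This contradicts the minimality of $Q(\hat J)$. □
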